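# A Short Proof of the Control Contraction Metric Theorem under a Geodesic Orthogonality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Manchester and Slotine states that a control contraction metric makes every trajectory of a control-affine system exponentially stabilizable. A known scalar example shows that this needs an additional hypothesis. We prove the theorem, with the same rate and overshoot, assuming that a geodesic orthogonal to the input directions at one point is orthogonal to them everywhere. The assumption is automatic when the input matrix has constant rank or its columns are Killing fields, and it is necessary for the distance estimate on which the original proof rests. Our proof uses the first variation formula, compactness and the triangle inequality, and needs no differential controller, path integral or evolving curve of states.

## I. Introduction

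Contraction analysis deduces the convergence of distant trajectories from the shrinking of infinitesimal displacements in a Riemannian metric [2]. A control contraction metric (CCM) asks for this shrinking only in directions orthogonal to those in which the input acts. It is a differential counterpart of the control Lyapunov function (CLF) of [3], [4], and can be sought by convex optimization.

The main theorem of Manchester and Slotine [1, Thm. 1] asserts that a CCM allows any trajectory to be tracked exponentially, by open-loop control, sampled-data feedback or continuous feedback. Its proof has four stages. A differential controller is built from Sontag's formula. It is integrated along a path, which requires a nonlinear integral equation not to blow up. The whole path is then evolved in time by an infinite-dimensional equation. Lastly, a small-control argument gives continuity at the target. The later treatments [5], [6], [7] also integrate a differential controller along an evolving path.

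As printed, that theorem is false, so it cannot be proved without some further assumption. Chaffey and Manchester [5, Example 3] give a scalar system for which the integration fails, and they exclude it by bounding a certain ratio. Wu, Yi and Manchester [6] restate the theorem for an input matrix of full column rank.

The main result of this paper is a short proof of all three conclusions under one added hypothesis: orthogonality to the inputs propagates along geodesics. This follows from either of the assumptions just mentioned, and from the "strong" conditions of [1]. It also holds whenever a path-integrable differential controller exists, so we cover every case in which the original argument works.

The proof has two ideas. First, if the input has no first-order effect on the distance to the target, then it is orthogonal to the entire connecting geodesic, which therefore contracts without help. So it suffices to push against the gradient of the squared distance with a large gain. Second, this feedback is smooth for nearby states, and distant states can be joined by a finite chain of copies of the system, each tracking its neighbour.

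Several ingredients have precedents. That the squared distance is a CLF, and that large gains are harmless, was observed in [1, Sec. IV-A] and [8] as a consequence of the path-integral construction. Here it is proved directly and comes first. Sanfelice and Praly [9] design Riemannian observers with gradient correction terms, and likewise need a condition on geodesics in addition to a differential inequality. Propagation of orthogonality is classical for Killing fields (Clairaut, Noether) and for Riemannian foliations [10]. Our choice of gain follows the usual compactness proof of Finsler's lemma. A supplementary result on well-posedness, which goes beyond what is proved in [1], adapts the patchy feedbacks of Ancona and Bressan [11].

## II. Preliminaries and Problem Setup

A prime denotes transposition and a subscript $s$ denotes $\partial/\partial s$. The system is
$$\dot x=f(x,t)+B(x,t)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad t\ge0, \tag{1}$$
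where $f$ and $B=[b_1,\dots,b_m]$ are smooth. Inputs are piecewise continuous and right-continuous. As in [1], $\dot x$ means the right derivative at a jump.

A *target* is a solution $(x^\star,u^\star)$ defined for all $t\geq0$. Controllers are designed for a given target. An open-loop controller measures only $x(0)$. A sampled-data controller uses only the measurement $x(t_i)$ on $[t_i,t_{i+1})$, where $0=t_0<t_1<\cdots\to\infty$. A continuous feedback uses only the current measurement $x(t)$, so "continuous" refers to time.

The system is *universally exponentially controllable* (open loop) or *stabilizable* (feedback), with rate $\lambda$ and overshoot $R$, if every target has a controller for which each $x(0)$ gives a unique solution on $[0,\infty)$ with
$$|x(t)-x^\star(t)|\le Re^{-\lambda t}|x(0)-x^\star(0)|. \tag{2}$$

Throughout, $M(x,t)$ is a smooth metric with $\alpha_1I\le M\le\alpha_2I$ and $\alpha_1>0$. For a vector field $g$, put
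$$L_gM=\sum_j g_j\frac{\partial M}{\partial x_j}+\frac{\partial g}{\partial x}'M+M\frac{\partial g}{\partial x},\qquad Q(x,u,t)=\frac{\partial M}{\partial t}+L_fM+\sum_iu_iL_{b_i}M+2\lambda M .$$
The metric is a *CCM with rate* $\lambda>0$ if, for all $x,u,t$ and $\delta\ne0$,
$$B'M\delta=0\ \Longrightarrow\ \delta'Q(x,u,t)\delta<0. \tag{3}$$
These are the hypotheses of [1, Thm. 1], and they are not sufficient.

**Example 1** ([5, Example 3]). Let $\dot x=-x+x^2u$, $M=1$ and $\lambda=\frac12$. The premise of (3) holds only at $x=0$, where $Q=-1$, so $M$ is a CCM. The pair $x^\star=1$, $u^\star=1$ is a target. However, the solution starting at $0$ stays there under every input.

For each fixed $t$, let $d(y,x,t)$ be the Riemannian distance and $E=d^2$. Then
$$\sqrt{\alpha_1}\,|x-y|\le d(y,x,t)\le\sqrt{\alpha_2}\,|x-y|. \tag{4}$$
The metric is therefore complete. By the Hopf–Rinow theorem [12], geodesics extend indefinitely, and $E(y,x,t)$ is the minimum of the energy $\mathcal E(c,t)=\int_0^1c_s'M(c,t)c_s\,ds$ over paths from $y$ to $x$. The minimizers are the minimal geodesics.

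A geodesic $\gamma$ satisfies $2\frac{d}{ds}(M\gamma_s)_j=\gamma_s'\frac{\partial M}{\partial x_j}\gamma_s$. Hence, for any vector field $g$,
$$\frac{d}{ds}\big(2\gamma_s'Mg(\gamma)\big)=\gamma_s'(L_gM)\gamma_s. \tag{5}$$

Let $\Omega$ be the set of $(y,x,t)$ for which there is exactly one minimal geodesic from $y$ to $x$, and its endpoints are not conjugate along it. It contains the diagonal $x=y$. For fixed $y,t$, the excluded points $x$ form the *cut locus* of $y$, a closed set of measure zero [12, Ch. 13], [13, Ch. 10].

## III. Stabilization from a Control Contraction Metric

Along a geodesic $\gamma$ of $M(\cdot,t)$, define
$$p_\gamma(s)=B(\gamma(s),t)'M(\gamma(s),t)\gamma_s(s).$$
Our added hypothesis is the following.

**Condition O.** *For every $t$ and every geodesic $\gamma$ of $M(\cdot,t)$, if $p_\gamma$ vanishes at one point then it vanishes identically.*

**Theorem 1.** *Let $M$ be a CCM with rate $\lambda$ that satisfies Condition O, and let $R=\sqrt{\alpha_2/\alpha_1}$. Then, with rate $\lambda$ and overshoot $R$:*

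1. *the system is universally exponentially open-loop controllable;*
2. *it is universally exponentially stabilizable by sampled-data feedback, for any sample times;*
3. *there is a continuous feedback under which every closed-loop solution satisfies (2). It is defined everywhere and is smooth on $\Omega$, hence almost everywhere and on a neighbourhood of the target.*

The ratio in $R$ is inverted in the statement in [1]. That is a misprint, and the value above is the one used in its proof.

In [1], claim 3 is argued for solutions that spend zero time on the cut locus, and continuation of solutions through that set is not addressed. Theorem 1 needs no such restriction on solutions. The next result also supplies existence and uniqueness, so that the definition in Section II is met literally.

**Proposition 1.** *Under the hypotheses of Theorem 1, for each target the feedback can be modified outside a neighbourhood of that target so that every initial state gives a unique solution on $[0,\infty)$. This solution satisfies (2) with the same $\lambda$ and $R$.*

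Proofs are in the appendix. We describe the controllers here.

*1) Continuous feedback.* Fix a minimal geodesic $\gamma$ from $y$ to $x$ for each $(y,x,t)$, and set
$$k(y,x,v,t)=v-\rho(y,x,v,t)\,p_\gamma(1), \tag{6}$$
where $\rho$ is a sufficiently large smooth scalar gain. Apply $u=k(x^\star,x,u^\star,t)$.

*2) Control on an interval $[t_0,t_1]$.* Take a minimal geodesic $\gamma$ from $x^\star(t_0)$ to $x(t_0)$ and a large integer $N$. Put $(x^0,u^0)=(x^\star,u^\star)$. For $j=1,\dots,N$, simulate (1) with
$$x^j(t_0)=\gamma(j/N),\qquad u^j=k(x^{j-1},x^j,u^{j-1},t). \tag{7}$$
Apply $u^N$ to the plant. We will show that this achieves
$$d(x^\star(t),x(t),t)\le e^{-\lambda(t-t_0)}d(x^\star(t_0),x(t_0),t_0). \tag{8}$$

*3) Sampled-data and open-loop control.* For sampled-data feedback, use (7) on each sampling interval. For open-loop control, use it on the intervals $[i,i+1]$, with $x(i)$ computed from $x(0)$ by simulation.

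## IV. Properties of the Orthogonality Condition

### A. Cases in Which It Is Automatic

**Proposition 2.** *A CCM satisfies Condition O in each of the following cases.*

- *(a) For each $t$, the rank of $B(x,t)$ does not depend on $x$.*
- *(b) $L_{b_i}M=0$ for all $i$, which is condition C2 of [1].*
- *(c) For each $t$ and $i$, the ratio $\delta'(L_{b_i}M)\delta/|B'M\delta|^2$, where defined, is bounded on compact sets of pairs $(x,\delta)$ with $\delta\ne0$. This is the condition of [5].*
- *(d) The conclusion of [1, Lemma 2] holds. That is, some $k_\delta(x,\delta,u,t)$ satisfies $\delta'Q\delta+2\delta'MBk_\delta<0$ for $\delta\neq0$, and $u_s=k_\delta(c,c_s,u,t)$ is solvable on $[0,1]$ along every regular curve $c$, from every $u(0)$.*

By (a), no hypothesis needs to be added to [1, Thm. 1] when $B$ has constant rank.

### B. Necessity for Decay of the Distance

**Proposition 3.** *A CCM satisfies Condition O if and only if, for every solution $(x^\star,u^\star)$ on a compact interval $[t_0,t_1]$ and every $x(t_0)$, some input achieves (8) on that interval.*

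Estimate (8) is the one that [1] derives from its Lemma 3, so it cannot be recovered under any weaker hypothesis. We do not claim that Condition O is necessary for (2), which might be certified by a different metric.

## V. Illustrative Example

Let $\dot x_1=-x_1$ and $\dot x_2=e^{x_1}u$, with $M=I$ and $\lambda=\frac12$. Then
$$\delta'Q\delta=-\delta_1^2+2ue^{x_1}\delta_1\delta_2+\delta_2^2,\qquad B'M\delta=e^{x_1}\delta_2 .$$
Thus $M$ is a CCM. Case (a) of Proposition 2 applies, although (b) and (c) fail.

Geodesics are straight lines. Put $\delta=x-x^\star$ and $w=u^\star\int_0^1e^{x_1^\star+s\delta_1}ds$. The gain $\rho=e^{-2x_1}(1+w^2)$ in (6) gives
$$u=u^\star-e^{-x_1}(1+w^2)\delta_2,\qquad \frac{d}{dt}|\delta|^2+|\delta|^2=-(\delta_1-w\delta_2)^2-(1+w^2)\delta_2^2 .$$
Every target is therefore tracked with rate $\frac12$ and overshoot $1$.

## Appendix

We first record two routine facts, since the metric depends on time.

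*Upper bounds for $E$.* Given a minimal geodesic $\gamma$ from $\bar y$ to $\bar x$ at time $\bar t$, define
$$\Phi_\gamma(y,x,t)=\mathcal E\big(s\mapsto\gamma(s)+(1-s)(y-\bar y)+s(x-\bar x),\ t\big).$$
This function is smooth, and $\Phi_\gamma\ge E$ with equality at $(\bar y,\bar x,\bar t)$. On a bounded set, $\gamma$ and $\gamma_s$ are bounded by (4), so $E$ is the minimum of an equi-Lipschitz family of such functions. Hence $E$ is locally Lipschitz.

*The set $\Omega$ is open, and on it $\gamma$ depends smoothly on $(y,x,t)$.* Near a point of $\Omega$, non-conjugacy and the implicit function theorem give a locally unique smooth solution $\xi$ of $\exp_{y,t}\xi=x$. As $(y,x,t)$ approaches that point, the initial velocities of minimal geodesics stay bounded. Any limit of them generates a minimal geodesic, which must be the unique one. So near the point they all coincide with $\xi$, and non-conjugacy persists by continuity.

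Lemmas 1–3 assume the hypotheses of Theorem 1.

**Lemma 1.** *There is a smooth $\rho(y,x,v,t)>0$ such that, for every $v\in\mathbb R^m$ and every minimal geodesic $\gamma$ from $y$ to $x\ne y$ at time $t$,*
$$\int_0^1\gamma_s'Q(\gamma,v,t)\gamma_s\,ds<2\rho\,|p_\gamma(1)|^2. \tag{9}$$

*Proof.* Write $\gamma(s)=\sigma(rs)$, where $\sigma$ is a unit-speed geodesic and $r=d(y,x,t)$. After division by $r^2$, (9) reads $a<2\rho b$, where
$$a=\int_0^1\big(\sigma_s'Q(\sigma,v,t)\sigma_s\big)(rs)\,ds,\qquad b=|p_\sigma(r)|^2 .$$
Regard $a,b$ as functions of $(\sigma(0),\sigma_s(0),r,v,t)$, over all unit-speed geodesics and all $r\ge0$. They are continuous, including at $r=0$.

If $b=0$, then $p_\sigma\equiv0$ by Condition O, so $a<0$ by (3). Thus the increasing open sets $\{a<2\nu b\}$, $\nu=1,2,\dots$, cover the parameter space, and each compact set lies in one of them. By (4), a constant gain therefore works on each bounded set of $(y,x,v,t)$. Any larger gain also works, so we may take for $\rho$ a smooth function that grows fast enough. ∎

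With this gain, $k$ in (6) is locally bounded, and it is smooth for $(y,x,t)\in\Omega$.

**Lemma 2.** *Let $(y,v)$ and $(x,u)$ solve (1) on an interval, with $u=k(y,x,v,t)$ for almost every $t$. Then $e^{\lambda t}d(y(t),x(t),t)$ is nonincreasing.*

*Proof.* Fix a time at which $u=k(y,x,v,t)$, and let $\gamma$ be the geodesic used in (6). Put $g=f+Bv$ with $v$ and $t$ frozen, so that $\dot y=g(y)$ and $\dot x=g(x)-\rho Bp_\gamma(1)$. The first variation of energy at a geodesic has only endpoint terms. Hence, at this time,
$$\dot\Phi_\gamma=\int_0^1\gamma_s'\frac{\partial M}{\partial t}\gamma_s\,ds+2\gamma_s(1)'M(x,t)\dot x-2\gamma_s(0)'M(y,t)\dot y .$$
Integrating (5) turns the terms in $g$ into $\int_0^1\gamma_s'(L_gM)\gamma_s\,ds$. Therefore
$$\dot\Phi_\gamma+2\lambda\Phi_\gamma=\int_0^1\gamma_s'Q(\gamma,v,t)\gamma_s\,ds-2\rho|p_\gamma(1)|^2. \tag{10}$$
This is negative if $x\ne y$, by Lemma 1, and zero if $x=y$. Since $\Phi_\gamma$ touches $E$ from above, the locally absolutely continuous function $E(y(t),x(t),t)$ satisfies $\dot E\le-2\lambda E$ almost everywhere. ∎

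**Lemma 3.** *For any solution $(x^\star,u^\star)$ on $[t_0,t_1]$ and any $x(t_0)$, if $N$ is large then the chain (7) exists on $[t_0,t_1]$ and $u^N$ achieves (8).*

*Proof.* Let $D=d(x^\star(t_0),x(t_0),t_0)$. The sets
$$S_N=\{(y,x,t):\ t\in[t_0,t_1],\ \ d(x^\star(t),y,t)\le D,\ \ d(y,x,t)\le D/N\}$$
are compact and decrease to a subset of the diagonal. Since $\Omega$ is open, $S_N\subset\Omega$ for large $N$. For such $N$, we show by induction on $j$ that $x^j$ exists on $[t_0,t_1]$, that $u^j$ is piecewise continuous, and that
$$d(x^{j-1}(t),x^j(t),t)\le e^{-\lambda(t-t_0)}D/N. \tag{11}$$

The preceding links give $d(x^\star,x^{j-1},t)\le D$. The triple $(x^{j-1},x^j,t)$ starts in $S_N$. While it lies in $\Omega$, the equation for $x^j$ is smooth in the state and piecewise continuous in time, so it has a unique maximal solution there. By Lemma 2 this solution obeys (11), which keeps the triple in the compact set $S_N\subset\Omega$. It therefore exists on all of $[t_0,t_1]$, and $u^j$ is piecewise continuous.

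Since $x^N(t_0)=x(t_0)$, the unique response of the plant to $u^N$ is $x^N$. Summing (11) over $j$ gives (8). ∎

**Proof of Theorem 1.** For claims 1 and 2, apply Lemma 3 on consecutive intervals. For claim 3, apply Lemma 2 with $(y,v)=(x^\star,u^\star)$. In each case
$$d(x^\star(t),x(t),t)\le e^{-\lambda t}d(x^\star(0),x(0),0),$$
and (4) gives (2) with $R=\sqrt{\alpha_2/\alpha_1}$. ∎

The remaining proofs are not needed for Theorem 1.

**Proof of Proposition 1.** Write $z=(x,t)$ and
$$V(z)=e^{2\lambda t}E(x^\star(t),x,t),\qquad F(z)=\alpha_1e^{2\lambda t}|x-x^\star(t)|^2\le V(z).$$
Let $C$ be the closed set of $z$ with $(x^\star(t),x,t)\notin\Omega$.

*Step 1: $F<V$ on $C$.* Suppose $F(z)=V(z)$. Then any minimal geodesic from $x^\star(t)$ to $x$ is the affinely parametrized segment, and it is a zero of the nonnegative functional $\mathcal E(c,t)-\alpha_1\int_0^1|c_s|^2ds$. So the second variation of $\mathcal E$, in any direction $w\ne0$ vanishing at both ends, is at least $2\alpha_1\int_0^1|w_s|^2ds>0$. This excludes conjugate endpoints, and so $z\notin C$.

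*Step 2: patches.* For $\bar z=(\bar x,\bar t)\in C$, let $\gamma$ be the geodesic chosen at $(x^\star(\bar t),\bar x,\bar t)$, and put
$$\phi(z)=e^{2\lambda t}\Phi_\gamma(x^\star(t),x,t)+|z-\bar z|^2,\qquad \bar u(t)=k(x^\star(\bar t),\bar x,u^\star(t),\bar t).$$
The derivative $\dot\phi$ under the input $\bar u$ is a continuous function of $z$ and the value of $u^\star$. By (10) it is negative at $\bar z$ for every such value. Since $u^\star$ is locally bounded, $\dot\phi<0$ near $\bar z$.

For $\ell<V(\bar z)<h$, define the patch $P=\{V>\ell,\ \phi\le h\}$. It is a neighbourhood of $\bar z$, and it lies within distance $\sqrt{h-\ell}$ of $\bar z$ because $\phi\ge V+|z-\bar z|^2$. If $h-\ell$ is small, then $\dot\phi<0$ on $P$, and $F<\ell$ on $P$ by Step 1.

Choose a locally finite family of such patches $P_j$ whose interiors cover $C$. Lowering the $\ell_j$ slightly, assume they are distinct. Since each $\ell_j>0$, the patches miss a neighbourhood of the target.

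At a point of $\bigcup_jP_j$, take the patch containing it with the least $\ell_j$, apply its input $\bar u_j(t)$, and put $U=\ell_j$. Elsewhere apply $k$ and put $U=V$. Then $F\le U\le V$. Also, $U(z)$ is the least of $V(z)$ and those $\ell_j$ with $\phi_j(z)\le h_j$, so $U$ is lower semicontinuous by local finiteness.

*Step 3: solutions.* Suppose a curve leaves $z$ with the right derivative prescribed at $z$. We claim that the rule in force at $z$ stays in force for a short time. Patches with $\phi_i(z)>h_i$ are avoided by continuity, and there are two cases.

- If $P_j$ is in force, every patch with $\ell_i<\ell_j$ has $\phi_i(z)>h_i$. The curve stays in $P_j$ because $V(z)>\ell_j$ and $\dot\phi_j<0$.
- If $k$ is in force, every patch with $\phi_i(z)\le h_i$ has $V(z)\le\ell_i$. These are avoided because either $V(z)=0$ or $V$ strictly decreases, by (10).

Each rule gives an equation that is smooth in $x$ near $z$ and piecewise continuous in $t$. So solutions exist locally and are unique forward in time.

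Along a solution, $U$ is lower semicontinuous and does not increase immediately after any time. It is therefore nonincreasing. Hence $F(x(t),t)\le V(x(0),0)$, which implies (2).

Once $P_j$ ceases to be in force, $U<\ell_j$ at all later times, so $P_j$ is never used again. On a bounded time interval the solution is bounded and meets finitely many patches. Its input thus has finitely many switches and is bounded. It is piecewise continuous, since $k$ is used only outside an open set containing $C$. The solution therefore has a limit at any finite endpoint and continues from there. ∎

**Proof of Proposition 2.** Let $\gamma:[0,1]\to\mathbb R^n$ be a nonconstant geodesic, and write $p=p_\gamma$. By (5),
$$2\,\frac{dp_i}{ds}=\gamma_s'(L_{b_i}M)\gamma_s. \tag{12}$$
By Gronwall's inequality, applied in both directions, it suffices to show $|p_s|\le\kappa|p|$ on $[0,1]$ for some constant $\kappa$. Since (3) holds for all $u$ and $Q$ is affine in $u$,
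$$B'M\delta=0\ \Longrightarrow\ \delta'(L_{b_i}M)\delta=0. \tag{13}$$
In cases (b) and (c), the bound follows at once from (12) and (13).

In case (a), let $w=B(B'MB)^+p$, where $+$ denotes the pseudoinverse. Constant rank makes the pseudoinverse continuous along $\gamma$, so $|w|=O(|p|)$. Since $B'M(\gamma_s-w)=0$, (13) gives
$$\gamma_s'(L_{b_i}M)\gamma_s=(2\gamma_s-w)'(L_{b_i}M)w=O(|p|).$$

In case (d) we argue directly. Suppose $p(1)=0$, and let $u(s)$ solve $u_s=k_\delta$ along $\gamma$. By (12),
$$0>\int_0^1\big(\gamma_s'Q(\gamma,u,t)\gamma_s+2p'u_s\big)ds=\int_0^1\gamma_s'Q(\gamma,0,t)\gamma_s\,ds-2p(0)'u(0).$$
As $u(0)$ is arbitrary, $p(0)=0$. Applying this to all geodesic segments, in both orientations, gives Condition O. ∎

**Proof of Proposition 3.** Lemma 3 gives one direction. Conversely, suppose Condition O fails at time $t_0$. Then along some geodesic the zero set of $p$ is closed, nonempty and proper, so it has a boundary point. Hence there is an arbitrarily short segment $\gamma$ ending at that point, with $p_\gamma(1)=0$ and $p_\gamma(0)\ne0$.

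Take $\gamma$ short enough to be minimal, with $(\gamma(0),\gamma(1),t_0)\in\Omega$, where $E$ is smooth. Start $x^\star$ at $\gamma(0)$ and $x$ at $\gamma(1)$. By the first variation formula, the right derivative of $E$ at $t_0$ is
$$\beta-2p_\gamma(0)'u^\star(t_0),$$
where $\beta$ depends on neither input. A suitable constant $u^\star$ makes this positive, and the corresponding $x^\star$ exists on a short interval $[t_0,t_1]$. There (8) fails for every input $u$. ∎
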